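\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mdframed}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}

\title{Short Proofs of Storage Cost Lower Bounds\\ for Shared Memory Emulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cadambe, Wang and Lynch proved three lower bounds on the storage cost of emulating a read-write register, with values in a finite set $\cV$, over an asynchronous message passing system with $N$ servers of which $f\ge1$ may fail. We give short, self-contained proofs of two inequalities that imply all three bounds, including their lower order terms.
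\begin{itemize}
\item A regular single-writer single-reader emulation has total storage cost at least $\frac{2N}{N-f+1}\log_2|\cV|-O(1)$, whether or not the servers gossip. The earlier bound with gossip had denominator $N-f+2$. As in the original proofs, no message is sent to the reader before its first step. This convention can be dropped if channels may reorder messages.
\item Consider a weakly regular multi-writer emulation whose operations terminate when at most $\nu$ writes are active. If its writers work in phases, treat the value as a black box, and send value-dependent messages in at most one phase, then its total storage cost is at least $\frac{\nu^*N}{N-f+\nu^*-1}\log_2|\cV|-O(1)$, where $\nu^*=\min(\nu,f+1)$.
\end{itemize}
The first proof examines the earliest point at which a new value can be read. The second labels a grid of executions by the value that a read returns and applies Sperner's lemma, whose short proof we include.
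\end{abstract}

\section{Introduction}

A read-write register can be emulated in an asynchronous message passing system in which a minority of the servers may crash. The algorithm of Attiya, Bar-Noy and Dolev \cite{ABD} does this by keeping a full copy of the value at each server. With erasure coding, a server keeps only a fragment. However, a writer may crash at any moment, so fragments of an old version cannot be discarded until enough fragments of a new one have arrived.

Cadambe, Wang and Lynch \cite{CWL} showed that this overhead cannot be avoided by any method of encoding, even one that mixes different versions. Their main results are three lower bounds. Two concern a single writer, without and with server gossip. The third concerns a restricted class of write protocols and grows with the number of concurrent writes. Each bound has its own notion of valency, and the third also needs a long recursive construction.

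In this paper we prove all three bounds by simpler arguments, which share one plan. We find several configurations of the same $N-f$ servers such that each differs from the previous one at a single server, and reads from them return different values. Together these configurations determine all of the values, yet they take few bits to describe.

\section{Summary of Results and Comparisons with Related Work}

We recall the set-up, describe our two theorems, and then discuss the work on which they draw.

\subsection{Set up}

There are $N$ servers, of which at most $f<N$ fail, and we write $c=N-f$. Server $n$ has state set $\cS_n$ and storage cost $s_n=\log_2|\cS_n|$. Both of our theorems say that every set $\cN$ of $c$ servers satisfies
\[
\sum_{n\in\cN}s_n+(k-1)\max_{n\in\cN}s_n\ \ge\ k\log_2|\cV|-O(1),
\]
with $k=2$ in Theorem \ref{thm:universal} and $k=\nu$ in Theorem \ref{thm:restricted}. Throughout, $O(1)$ terms depend only on $N$, $f$ and $\nu$.

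\subsection{Motivation and Summary - Theorem \ref{thm:universal}}

\textbf{Motivation:} For regular single-writer registers, \cite[Theorem 4.1]{CWL} gives the inequality with $k=2$ when servers do not gossip. Gossip is treated by a second proof \cite[Theorem 5.1]{CWL}, which tracks the channels between servers and pays for one more server state.

\begin{mdframed}
\textbf{Question 1:} Does gossip require a separate argument and a weaker bound?
\end{mdframed}

\noindent\textbf{Summary of Theorem \ref{thm:universal}:} It requires neither. Gossip cannot make a new value readable, since the servers could equally well have gossiped on behalf of a later read. Hence the step that first makes a value readable delivers a message from the writer, and it changes one server. Theorem \ref{thm:universal} implies both of the earlier theorems. It uses their convention that nothing is in transit to a reader that has not yet acted.

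\subsection{Motivation and Summary - Theorem \ref{thm:restricted}}

\textbf{Motivation:} The most difficult result of \cite{CWL} is Theorem 6.5, on black-box writers that send value-dependent messages in a single phase. Its proof has eight lemmas. It defines valency relative to a set of writers that may still reveal their values. It then chooses $\nu$ thresholds and a permutation of the writers by successive minimizations, breaking ties by an order on $\cV$. Finally it recovers the values one at a time, each with the help of those already recovered.

\begin{mdframed}
\textbf{Question 2:} Can each of the $\nu$ values be recovered by an ordinary read, without knowledge of the others?
\end{mdframed}

\noindent\textbf{Summary of Theorem \ref{thm:restricted}:} Under the same assumptions, it can. We describe the progress of the $\nu$ writers by a point of the grid $\{0,\dots,c\}^\nu$. Sperner's lemma supplies $\nu$ consecutive grid points from which reads return the $\nu$ different values, and the bound follows by counting. No valency, minimization or order on $\cV$ is needed. Theorem \ref{thm:restricted} implies \cite[Theorem 6.5]{CWL}. It also bounds the max-storage cost with $\nu$ in place of $\min(\nu,f+1)$.

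\subsection{Comparison with Prior Work}

The closest work is \cite{CWL}, from which we take the model and the starting points of both proofs. These are the execution with two successive writes, the count of pairs of adjacent configurations, and the idea of pausing $\nu$ writers at their value-dependent phase and replaying the execution with other values. The count of adjacent configurations appears earlier in the converse for multi-version codes of Wang and Cadambe \cite{WC}, whose model has no client protocols. Locating a critical step by the outcomes that remain possible is an idea of Fischer, Lynch and Paterson \cite{FLP}.

Lemma \ref{lem:sperner} is a standard cubical form of Sperner's lemma \cite{Sperner,Kuhn}, and its parity proof is also standard. Chaudhuri, Herlihy, Lynch and Tuttle \cite{CHLT} applied Sperner's lemma to a grid of executions to bound the number of rounds for set agreement. We know of no earlier use of it for storage costs. Our contributions are this application and the treatment of gossip.

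Other storage lower bounds \cite{SCCK,BKS} assume that each stored block belongs to a single write, so they do not cover arbitrary encodings. Zorgui et al.\ \cite{Zorgui} give an algorithm whose cost approaches the third bound of \cite{CWL} when $N\gg f$ and $\nu\le f+1$.

\section{Preliminaries}

We use the model of \cite{CWL}. Servers and clients are I/O automata that may fail by crashing. Reliable asynchronous point-to-point channels join each server to each client and to each other server. A step is an invocation, a response, an internal action, or the sending or delivery of one message. It affects one node and at most one channel. We fix an initial state of the system.

\emph{Safety Properties:} In a \emph{regular} single-writer register \cite{Lamport}, a read returns the value of the last write that terminated before it began, or of a write that overlaps it. In a \emph{weakly regular} multi-writer register \cite{Shao}, each terminating read can be linearized together with all terminating writes and some of the other writes. We use only one consequence of weak regularity: a read that begins after some write has terminated returns the value of one of the writes of the execution. Atomic registers have both properties.

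\emph{Liveness Properties:} An algorithm is \emph{$f$-live} if operations of non-failing clients terminate in every fair execution with at most $f$ server failures, however many clients fail. It is \emph{$(f,\nu)$-live} if this holds for those executions in which at most $\nu$ writes are active at any point.

\subsection*{Storage Cost Definition}

For an algorithm $A$, let $MaxStorage(A)=\max_n s_n$ and $TotalStorage(A)=\sum_n s_n$. We set $\log_2 0=-\infty$. The next lemma turns our theorems into bounds on these costs.

\begin{lemma}\label{lem:average}
Let $r\ge0$ be an integer, and suppose that $\sum_{n\in\cN}s_n+r\max_{n\in\cN}s_n\ge L$ for every set $\cN$ of $c$ servers. Then $MaxStorage(A)\ge L/(c+r)$. If $r\le f$, then the costs of any $c+r$ servers sum to at least $L$, and $TotalStorage(A)\ge NL/(c+r)$.
\end{lemma}
\begin{proof}
The first claim is immediate. Given $c+r$ servers, let $\cN$ be the $c$ cheapest. Each of the other $r$ costs at least $\max_{n\in\cN}s_n$, which gives the second claim. Averaging over all sets of $c+r$ servers gives the third.
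\end{proof}

\subsection*{Scheduling}

In both proofs we fix a set $\cN$ of $c$ \emph{live} servers, and the other $f$ servers fail at the start. A \emph{configuration} is an element of $\cX=\prod_{n\in\cN}\cS_n$.

We deliver every message addressed to a live server immediately after it is sent. Such a send and its delivery form one \emph{move}, and every other step is a move by itself. Thus, between moves, all channels into live servers are empty.

To \emph{run} a client $C$ is to schedule fairly the moves of $C$, of the live servers, and of the channels into $C$. Meanwhile the other clients take no steps and receive nothing.

\begin{lemma}\label{lem:run}
Suppose that the algorithm is $f$-live, or that it is $(f,\nu)$-live and at most $\nu$ writes have been invoked. If, after any finite sequence of moves, we run a client with a pending operation, then the operation terminates.
\end{lemma}
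\begin{proof}
The client and the live servers cannot distinguish the run from a fair execution in which all other clients fail when the run begins.
\end{proof}

\section{A Universal Storage Cost Lower Bound}

In this section the write protocol is arbitrary and the servers may gossip. The proofs of \cite{CWL} take the channels into the reader to be empty until the reader acts; see Lemma 4.8(a) and Claim 4.9 there. We state this convention explicitly. Remark \ref{rem:reorder} shows that it is unnecessary for channels that may reorder messages.

\subsection{Statement of Theorem \ref{thm:universal}}

\begin{theorem}\label{thm:universal}
Let $A$ be an $f$-live emulation of a regular single-writer single-reader register with values in $\cV$, in which no message is sent to the reader before its first step. Then every set $\cN$ of $N-f$ servers satisfies
\[
\sum_{n\in\cN}s_n+\max_{n\in\cN}s_n\ \ge\ L:=\log_2|\cV|+\log_2(|\cV|-1)-\log_2(N-f).
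\]
\end{theorem}

This is the inequality of \cite[Theorem 4.1]{CWL}, now with gossip allowed. It implies the inequality of \cite[Theorem 5.1]{CWL}, in which both the maximum and $\log_2(N-f)$ have coefficient $2$. Lemma \ref{lem:average} with $r=1$ gives the following.

\begin{corollary}
Under the hypotheses of Theorem \ref{thm:universal}, $MaxStorage(A)\ge \frac{L}{N-f+1}$. If $f\ge1$, then also $TotalStorage(A)\ge\frac{NL}{N-f+1}$.
\end{corollary}

The condition $f\ge1$ is needed both here and in \cite[Corollary 5.2]{CWL}. When $f=0$, one server can hold the register in $\log_2|\cV|+O(1)$ bits.

\subsection{Informal Proof Sketch of Theorem \ref{thm:universal}}

Write $u$ and then $w$, and stop at the first move after which the servers and the reader could produce $w$ on their own. This move must come from the writer, so it changes one server. The configurations before and after it reveal $u$ and $w$.

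\subsection{Formal Proof of Theorem \ref{thm:universal}}

Consider the \emph{subsystem} formed by the live servers, the reader, and the channels among them. It receives no messages from outside, and messages that it sends outside are discarded. For $x\in\cX$, start the subsystem with the servers in configuration $x$, the reader in its initial state, and the channels empty. Let $R(x)$ be the set of values returned in those finite executions of the subsystem in which one read is invoked, at any time. The function $R$ depends only on $A$ and $\cN$.

Let $u,w\in\cV$ be distinct. Invoke a write of $u$ and run the writer until it terminates. Then do the same for $w$. Let $x_0,\dots,x_T$ be the configurations between successive moves, from the termination of the first write to the termination of the second. At each of these points the reader is in its initial state and the channels of the subsystem are empty. Hence every execution in the definition of $R(x_t)$ is a possible continuation of the whole system from that point. Regularity and Lemma \ref{lem:run} give
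\[
R(x_0)=\{u\},\qquad R(x_T)=\{w\},\qquad \emptyset\ne R(x_t)\subseteq\{u,w\}\quad(0\le t\le T).
\]
Let $t$ be the least index with $w\in R(x_t)$. Then $t\ge1$, and
\begin{equation}\label{eq:pair}
R(x_{t-1})=\{u\},\qquad R(x_t)\setminus R(x_{t-1})=\{w\}.
\end{equation}

The move from $x_{t-1}$ to $x_t$ delivers a message from the writer to a live server. Indeed, any other move either leaves the subsystem unchanged or can be performed by the subsystem alone, and in both cases $R(x_t)\subseteq R(x_{t-1})$. So $x_{t-1}$ and $x_t$ differ at exactly one server.

There are at most $|\cX|\cdot c\cdot\max_{n\in\cN}|\cS_n|$ ordered pairs of configurations that differ at one server. By \eqref{eq:pair}, the pair $(x_{t-1},x_t)$ determines $(u,w)$. Therefore
\[
|\cV|(|\cV|-1)\ \le\ |\cX|\cdot c\cdot\max_{n\in\cN}|\cS_n|,
\]
and taking logarithms proves the theorem. \qed

\begin{remark}\label{rem:reorder}
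Suppose that channels may reorder messages, and allow servers to send to a reader that has not acted. Define $R_B(x)$ like $R(x)$, but with a multiset $B$ of messages initially in transit to the reader. Enlarging $B$ can only enlarge $R_B(x)$. Consider the finite sequences of moves that do not involve the reader and end with no write pending. Choose one whose final multiset $B_0$ maximizes the bounded integer $\sum_{x\in\cX}|R_{B_0}(x)|$, and perform the two writes after it. During these writes $B$ only grows. By maximality, $R_B=R_{B_0}$ at their end, and hence throughout. The proof above now applies with $R=R_{B_0}$.
\end{remark}

\section{Storage Cost Lower Bound for a Restricted Class of Algorithms}

\subsection{Protocol Assumptions}

We restate the three assumptions of \cite[Section 6.1]{CWL}. They constrain only the writers.

\medskip\noindent\textbf{Assumption 1:} \emph{While it writes a value $v$, a writer has state $(v,m,h(v,m))$, where $m$ is its metadata and $h$ is a fixed function.}

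\medskip\noindent\textbf{Assumption 2:} \emph{A write is a sequence of phases. In a phase, the writer first sends one message to each server in some set. It then waits for responses from a quorum, and finishes with internal actions.}

\medskip
An action of a writer is \emph{black-box} if, whenever it can take the metadata from $m$ to $m'$ for one value, it can do so for every value. The content of the message in a black-box send may vary with the value. If it does, the send is \emph{value-dependent}.

\medskip\noindent\textbf{Assumption 3:} \emph{\textbf{(a)} Every action of a writer is black-box. \textbf{(b)} In each write, at most one phase contains value-dependent sends.}

\medskip
As in \cite[Lemmas 6.7 and 6.8]{CWL}, part (a) covers invocations and receipts too, so these do not copy the value into the metadata.

\subsection{Statement of Theorem \ref{thm:restricted}}

\begin{theorem}\label{thm:restricted}
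Let $\nu\ge1$, and let $A$ be an $(f,\nu)$-live emulation of a weakly regular multi-writer single-reader register with values in $\cV$ that satisfies Assumptions 1, 2 and 3. Then every set $\cN$ of $N-f$ servers satisfies
\[
\sum_{n\in\cN}s_n+(\nu-1)\max_{n\in\cN}s_n\ \ge\ \log_2\binom{|\cV|}{\nu}-\nu\log_2(N-f)-\log_2(\nu!).
\]
\end{theorem}

\begin{corollary}\label{cor:restricted}
Under the hypotheses of Theorem \ref{thm:restricted}, let $\nu^*=\min(\nu,f+1)$. Every set $\cN'$ of $N-f+\nu^*-1=\min(N-f+\nu-1,N)$ servers satisfies
\begin{equation}\label{eq:cwl}
\sum_{n\in\cN'}s_n\ \ge\ \log_2\binom{|\cV|}{\nu^*}-\nu^*\log_2(N-f)-\log_2(\nu^*!).
\end{equation}
Moreover,
\begin{align*}
MaxStorage(A)&\ge\frac{\nu}{N-f+\nu-1}\log_2|\cV|-O(1),\\
TotalStorage(A)&\ge\frac{\nu^*N}{N-f+\nu^*-1}\log_2|\cV|-O(1).
\end{align*}
\end{corollary}
\begin{proof}
For the max-storage cost, use Lemma \ref{lem:average} with $r=\nu-1$. For the other two claims, note that $A$ is also $(f,\nu^*)$-live. Apply the theorem with $\nu^*$, and then Lemma \ref{lem:average} with $r=\nu^*-1\le f$.
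\end{proof}

Inequality \eqref{eq:cwl} implies \cite[Theorem 6.5]{CWL}, whose right side has $|\cV|-1$ in place of $|\cV|$ and $N-f+\nu^*-1$ in place of $N-f$.

\subsection{Informal Proof Sketch of Theorem \ref{thm:restricted}}

Pause $\nu$ writers just before they reveal anything about their values. Then let writer $j$ reach $a_j$ of the $c$ live servers. If some $a_j$ equals $c$, that writer can finish without revealing more, and a subsequent read extracts one of the $\nu$ values from the servers. It cannot be the value of a writer that has reached no server. These are the boundary conditions of Sperner's lemma. The lemma gives $\nu$ consecutive grid points that yield all $\nu$ values. Describing their configurations takes $c$ server states for the first point and one for each further point.

\subsection{Proof}

We construct the executions, show that their configurations can be decoded, prove Sperner's lemma, and count. Let $G=\{0,\dots,c\}^\nu$, and let $e_1,\dots,e_\nu$ be the unit vectors.

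\subsubsection{Description of Execution $\alpha(v,a)$}

Take $\nu$ writers $C_1,\dots,C_\nu$. For $j=1,\dots,\nu$ in turn, invoke a write of an arbitrary value at $C_j$ and run $C_j$. Stop just before its first value-dependent send, or when the write terminates if there is no such send. By Lemma \ref{lem:run}, one of these happens.

No value-dependent message has been sent so far. By Assumption 3(a), for every $v=(v_1,\dots,v_\nu)\in\cV^\nu$ the same moves form an execution $\alpha_0(v)$ in which $C_j$ writes $v_j$. Its final configuration, channel contents and metadata do not depend on $v$. The entries of $v$ need not be distinct.

If $C_j$ was stopped before a value-dependent send, then by Assumption 2 it can perform this send and the remaining sends of the phase without receiving anything. Fix a sequence of moves of $C_j$ that does so. By Assumption 3(a), one sequence serves for all values, with only the message contents varying. If the write of $C_j$ has terminated, take the empty sequence. At most one message goes to each live server, so we can cut the sequence into $c$ consecutive \emph{blocks}, possibly empty, each containing at most one message to a live server. By Assumption 3(b), the write has no value-dependent send after its last block.

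For $a\in G$, let $\alpha(v,a)$ be $\alpha_0(v)$ followed by the first $a_1$ blocks of $C_1$, then the first $a_2$ blocks of $C_2$, and so on. During these blocks the servers only receive. If a receipt can lead to several states, we fix one choice for each server, state, sender and message. Let $x(v,a)\in\cX$ be the final configuration. The state of a server is determined by the sequence of messages it receives in the blocks, so the construction has the following properties.
\begin{itemize}
\item[(P1)] The configurations $x(v,a)$ and $x(v,a+e_j)$ differ at most at the live server, if any, addressed in block $a_j+1$ of $C_j$. This server does not depend on $v$.
\item[(P2)] If $a_j=0$, then $x(v,a)$ does not depend on $v_j$.
\item[(P3)] At the end of $\alpha(v,a)$, the metadata of the writers, the state of the reader, and the contents of all channels except those into failed servers do not depend on $v$.
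\end{itemize}

\subsubsection{Decoding a Configuration}

\begin{lemma}\label{lem:decode}
For each $a\in G$ with $\max_j a_j=c$ there is a function $D_a:\cX\to\cV$ such that
\[
D_a(x(v,a))\in\{v_j: a_j>0\}\qquad\text{for all } v\in\cV^\nu.
\]
\end{lemma}
\begin{proof}
Fix $i$ with $a_i=c$. For each configuration $y$ of the form $x(u,a)$, choose one such $u\in\cV^\nu$ and extend $\alpha(u,a)$ as follows. Run $C_i$ until its write has terminated. Then invoke a read and run the reader until it returns. Both runs are finite by Lemma \ref{lem:run}. Let $D_a(y)$ be the value returned. On other configurations, define $D_a$ arbitrarily.

Now let $v$ be any vector with $x(v,a)=y$. The extension involves no writer but $C_i$, and it has no value-dependent send. By (P3) and Assumption 3(a), the same moves can follow $\alpha(v,a)$. The read begins after a write has terminated, so weak regularity gives $D_a(y)\in\{v_1,\dots,v_\nu\}$.

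Finally, replace every $v_j$ with $a_j=0$ by $v_i$. By (P2), the new vector also yields $y$. Applying the previous paragraph to it gives $D_a(y)\in\{v_j:a_j>0\}$.
\end{proof}

\subsubsection{Sperner's Lemma on the Grid}

A \emph{staircase} is a sequence $a^0,\dots,a^\nu$ of points of $G$ such that $a^k=a^{k-1}+e_{\sigma(k)}$ for $1\le k\le\nu$, where $\sigma$ is a permutation of $\{1,\dots,\nu\}$. It is determined by $\sigma$ and $a^0\in\{0,\dots,c-1\}^\nu$, so there are $\nu!\,c^\nu$ staircases.

\begin{lemma}[cf.\ \cite{Sperner,Kuhn}]\label{lem:sperner}
Let $\ell:G\to\{0,\dots,\nu\}$ be a labeling such that, for $1\le j\le\nu$,
\[
a_j=0\ \Rightarrow\ \ell(a)\ne j,\qquad\qquad a_j=c\ \Rightarrow\ \ell(a)\ne0.
\]
Call a staircase \emph{full} if it carries all $\nu+1$ labels. Then the number of full staircases is odd.
\end{lemma}
\begin{proof}
We use induction on $\nu$. For $\nu=0$ there is one staircase, and it is full. For $\nu\ge1$, call a staircase with one marked point $a^k$ a \emph{door} if its unmarked points carry the labels $0,\dots,\nu-1$. A full staircase gives one door, and any other gives zero or two. So it suffices to show that the number of doors is odd.

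Given a door, replace its marked point by a new marked point as follows.
\begin{itemize}
\item[(i)] If $0<k<\nu$, exchange the increments $e_{\sigma(k)}$ and $e_{\sigma(k+1)}$.
\item[(ii)] If $k=0$, delete $a^0$ and append $a^\nu+e_{\sigma(1)}$.
\item[(iii)] If $k=\nu$, delete $a^\nu$ and prepend $a^0-e_{\sigma(\nu)}$.
\end{itemize}
Applying the rule twice restores the door. It therefore matches the doors in pairs, except for those whose new point lies outside $G$. In case (i) this never happens. In case (ii) it would mean that all unmarked points have coordinate $\sigma(1)$ equal to $c$, which is impossible because one of them has label $0$. In case (iii) it means that all unmarked points have coordinate $\sigma(\nu)$ equal to $0$. The labels $1,\dots,\nu-1$ occur among them, so this forces $\sigma(\nu)=\nu$.

Thus the unmatched doors are exactly the full staircases of the face $a_\nu=0$, extended by the increment $e_\nu$ to a marked point. On this face the label $\nu$ does not occur, and the hypotheses hold in dimension $\nu-1$. By induction their number is odd.
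\end{proof}

\subsubsection{Proof of Theorem \ref{thm:restricted}}

Let $W$ be a $\nu$-element subset of $\cV$, and list its elements as $v=(v_1,\dots,v_\nu)$. Label $a\in G$ by $0$ if all its coordinates are less than $c$. Otherwise, label it by the index $j$ with $D_a(x(v,a))=v_j$. By Lemma \ref{lem:decode}, this labeling is well defined and satisfies the hypotheses of Lemma \ref{lem:sperner}. So there is a full staircase $a^0,\dots,a^\nu$. Coordinates never decrease along a staircase, so its unique point with label $0$ is $a^0$. Hence
\[
W=\bigl\{D_{a^k}(x(v,a^k)) : 1\le k\le\nu\bigr\}.
\]
The functions $D_a$ do not depend on $W$. Thus $W$ is determined by the staircase and the configurations $x(v,a^1),\dots,x(v,a^\nu)$. Given the staircase, (P1) shows that each of these configurations after the first is specified by its predecessor and one server state. Therefore
\[
\binom{|\cV|}{\nu}\ \le\ \nu!\,c^\nu\cdot|\cX|\cdot\Bigl(\max_{n\in\cN}|\cS_n|\Bigr)^{\nu-1},
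\]
and taking logarithms proves the theorem. \qed

\section{Concluding Remarks}

The denominators $N-f+1$ and $N-f+\nu-1$ have the same explanation. One readable value is described by $N-f$ server states, and each further value is described by one more. For two successive writes, the required configurations lie along a single execution. For $\nu$ concurrent writes, they lie along a staircase in a grid of executions.

Assumptions 1--3 are used only to build this grid and to decode its configurations. We do not settle whether Corollary \ref{cor:restricted} holds without them, a question raised in \cite{CWL}.

\begin{thebibliography}{99}

\bibitem{ABD} H.~Attiya, A.~Bar-Noy, and D.~Dolev. Sharing memory robustly in message-passing systems. \emph{J. ACM}, 42(1):124--142, 1995.

\bibitem{BKS} A.~Berger, I.~Keidar, and A.~Spiegelman. Integrated bounds for disintegrated storage. In \emph{Proc. DISC}, 2018. arXiv:1805.06265.

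\bibitem{CWL} V.~R. Cadambe, Z.~Wang, and N.~Lynch. Information-theoretic lower bounds on the storage cost of shared memory emulation. In \emph{Proc. PODC}, 2016. Statement numbers refer to the full version, arXiv:1605.06844.

\bibitem{CHLT} S.~Chaudhuri, M.~Herlihy, N.~A. Lynch, and M.~R. Tuttle. Tight bounds for $k$-set agreement. \emph{J. ACM}, 47(5):912--943, 2000.

\bibitem{FLP} M.~J. Fischer, N.~A. Lynch, and M.~S. Paterson. Impossibility of distributed consensus with one faulty process. \emph{J. ACM}, 32(2):374--382, 1985.

\bibitem{Kuhn} H.~W. Kuhn. Some combinatorial lemmas in topology. \emph{IBM J. Res. Dev.}, 4(5):518--524, 1960.

\bibitem{Lamport} L.~Lamport. On interprocess communication, Parts I and II. \emph{Distributed Computing}, 1(2):77--101, 1986.

\bibitem{Shao} C.~Shao, J.~L. Welch, E.~Pierce, and H.~Lee. Multiwriter consistency conditions for shared memory registers. \emph{SIAM J. Comput.}, 40(1):28--62, 2011.

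\bibitem{Sperner} E.~Sperner. Neuer Beweis f\"ur die Invarianz der Dimensionszahl und des Gebietes. \emph{Abh. Math. Sem. Univ. Hamburg}, 6:265--272, 1928.

\bibitem{SCCK} A.~Spiegelman, Y.~Cassuto, G.~Chockler, and I.~Keidar. Space bounds for reliable storage: Fundamental limits of coding. In \emph{Proc. PODC}, 2016. arXiv:1507.05169.

\bibitem{WC} Z.~Wang and V.~R. Cadambe. Multi-version coding -- an information theoretic perspective of consistent distributed storage. arXiv:1506.00684, 2015.

\bibitem{Zorgui} M.~Zorgui, R.~Mateescu, F.~Blagojevic, C.~Guyot, and Z.~Wang. Storage-efficient shared memory emulation. arXiv:1803.01098, 2018.

\end{thebibliography}

\end{document}
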